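# Transformers Cannot Search with Semantic Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In top-$k$ attention, the input decides which keys a query attends to. Ram et al. (2025) bound its stability by assuming that the unmasked scores exceed the masked ones by a *semantic separation* $\Delta$. We ask how input-dependent a separated mask can be. Let $R$ be the range of the scores divided by $\Delta$, rounded down, and consider $\tau$ blocks with $H$ heads. On any set of inputs where separation holds, we show that every function of a token representation is a polynomial of degree at most
$$n=\big(1+H(k+R-1)\big)^\tau ,$$
whatever the width, the weights and the sequence length $L$. The bound is exact. A token of a separated model can decide whether a marked symbol occurs if and only if $L\le n$, which is also the threshold for input-agnostic attention with $k+R-1$ keys. Separation on all inputs confines the masks to one fixed pattern, with a number of keys per query bounded independently of $L$. For independent tokens and a bounded sink ratio, the obstruction to search persists when a small fraction of the queries violate the assumptions.

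## 1 Introduction

Sparse attention comes in two kinds. Input-agnostic attention fixes in advance the keys that each query sees. Input-dependent attention, such as top-$k$ attention (Gupta et al., 2021), compares the query with every key and keeps the best. The second kind can search: one top-1 head detects a marked symbol anywhere in a sequence of any length.

Ram et al. (2025) observe that top-$k$ transformers learn faster than full-attention and input-agnostic ones, and they explain this through stability. Top-$k$ selection is discontinuous at ties, so their analysis assumes a gap $\Delta$ between the $k$-th and $(k+1)$-th scores. It also assumes that at most $\beta k$ queries attend to any key. Their bounds grow with $1/\Delta$ and with the *sink ratio* $\beta$.

**Contributions.** Separation looks like a mild regularity condition, since it does not say which keys are selected. We consider the following question: "How much input-dependence survives the separation assumption?" Our findings are as follows.

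- (§5.1) We determine exactly what separated attention gains over a fixed pattern.
  - An identity for top-$k$ selection shows that each block multiplies polynomial degree by at most $1+H(k+R-1)$. This is attained for all parameter values. For search, input-dependence is worth exactly $R-1$ additional keys.
  - A model of fixed depth and sparsity that searches $L$ tokens therefore needs $R=\Omega(L^{1/\tau})$.
  - For fixed $n$, separated classifiers of any width are learnable in polynomial time under every distribution.
- (§5.2) We show that separated attention is close to static.
  - If separation holds on all inputs, each representation can be computed by reading $2n^3$ tokens. With a bounded sink ratio, all masks of a head lie inside one fixed mask with bounded row and column sums.
  - For independent tokens, a typical representation can be predicted from $O(n^4)$ tokens even if the assumptions fail for a fraction $\beta^{-\tau}n^{-O(n)}$ of the queries. The exponent is optimal up to a constant factor.

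**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives three motivating observations, Section 5 states the results, and Section 6 concludes. The appendix contains the limitations and the proofs.

## 2 Related Work

**Score gaps in attention.** Besides its role in Ram et al. (2025), a score gap is what lets softmax imitate hard attention. Yang et al. (2024) study *tieless* scores with a gap, which is separation with $k=1$. They break ties with a positional term, after which the ratio of range to gap is at least linear in $L$.

We give a converse. A polynomial ratio is unavoidable for search at every fixed depth, and its optimal exponent is $1/\tau$. We know of no earlier result that determines this tradeoff.

**Limitations of hard and sparse attention.** Hahn (2020) and Hao et al. (2022) bound unique hard attention through restrictions and $\mathsf{AC}^0$. Ding (2026) proves a switching lemma for top-$k$ selection and an average-case lower bound for Andreev's function, for states of limited size. Baliga and Kim (2026) study multiplication in a similar model.

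Those results allow ties, so they cannot exclude search, which takes one head in their models. Our bounds concern search itself, and they place no limit on the size of the states.

**Exclusive writes and polynomial degree.** Parallel machines without simultaneous writes need logarithmic time for OR (Cook et al., 1986) and are governed by decision trees (Nisan, 1991). Dietzfelbinger et al. (1994) obtain exact time bounds by tracking the degrees of processor states. Nisan and Szegedy (1994) and Midrijanis (2004) convert low degree into shallow decision trees. Kindler and Safra (2002) and Dinur et al. (2017) describe functions that are nearly of low degree.

Our induction follows the method of Dietzfelbinger et al., and the case $k=R=1$ is essentially an exclusive write. The new ingredients are the selection identity, with its exact additive cost $k+R-1$, and the use of the sink ratio to contain failures of separation. The passage from approximate degree to decision trees is a tool in the tradition of Kindler and Safra, and we prove the form that we need.

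## 3 Problem Setup

**Notation.** Let $[m]=\{1,\dots,m\}$. An input is $X=(v_1,\dots,v_L)\in[D]^L$, with $D\ge2$ and $L>k$. We write a two-symbol vocabulary as $\{0,1\}$. The entries of a score vector in decreasing order are $z_{(1)}\ge\dots\ge z_{(L)}$.

**Top-$k$ model.** Token $i$ starts in a state $x_i^{(0)}$ determined by $(i,v_i)$. In block $t\in[\tau]$ and head $h\in[H]$, the *query* $(t,h,i)$ gives each key $j\in[L]$, including $j=i$, a score
$$z_j=s_{t,h}\big(x_i^{(t-1)},x_j^{(t-1)}\big).$$
Its *mask* $S_{t,h,i}$ consists of the $k$ highest-scoring keys, with ties broken by position. The new state $x_i^{(t)}$ is a function of $x_i^{(t-1)}$, the $H$ masks, and the states of the keys in those masks. Without loss of generality, a state records its position and its latest masks.

The score and update functions are arbitrary, as in Ding (2026). This includes the transformer of Ram et al., which has bilinear scores, masked softmax, residual connections, LayerNorm and an MLP. Conversely, that architecture realizes every top-$k$ model if it is wide enough and embeds each pair $(i,v_i)$ freely. With additive token and position embeddings, one extra block suffices (Lemma S2).

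**Separation.** We impose the assumptions of Ram et al. only on scores that actually occur.

> **Definition 1.** Fix $\delta\ge\Delta>0$ and $\beta\ge1$. A query is *separated* at $X$ if
> $$z_{(k)}-z_{(k+1)}\ge\Delta\qquad\text{and}\qquad z_{(1)}-z_{(L)}\le\delta .$$
> It is *compliant* at $X$ if, in addition, each key in its mask lies in the masks of at most $\beta k$ queries of the same block and head. A model is *separated on* $\mathcal G\subseteq[D]^L$ if all its queries are separated at every $X\in\mathcal G$.

Here $\delta$ bounds the semantic dispersion before masking. If the attention matrices have norm at most $\Gamma$ and the representations have norm at most $\Xi$, we may take $\delta=2\Gamma\Xi^2$. Throughout,
$$R=\lfloor\delta/\Delta\rfloor,\qquad n_t=\big(1+H(k+R-1)\big)^t,\qquad n=n_\tau .$$

**Degree and order.** We measure how many tokens can interact in a representation.

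> **Definition 2.** A real or vector function has *degree at most $m$ on $\mathcal G$* if it agrees on $\mathcal G$ with a sum of functions that each depend on at most $m$ positions. A finite-valued map $f$ has *order at most $m$ on $\mathcal G$* if $\varphi\circ f$ has degree at most $m$ on $\mathcal G$ for every real function $\varphi$.

On $\{0,1\}^L$ this is the usual polynomial degree. Order is the degree of the one-hot encoding of $f$. A *decision tree* reads tokens one at a time and chooses each position from the values already read.

## 4 Motivating Observations

> **Observation 1.** A separated head can search when the target is promised to be unique.

Take $k=1$, with $z_1=1$ and $z_j=2v_j$ for $j\ge2$. On binary inputs with at most one 1, this head is separated with $R=2$, and it finds the 1 wherever it is. So separation on a set of inputs does not bound the number of positions that matter. The output nevertheless has degree one on that set.

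> **Observation 2.** In the first block, separation on all inputs forces the keys to outbid one another.

Take $k=1$ and fix the query's token, so that the scores can be varied independently. Consider two keys that can each win. Give both their highest scores and give all other keys their lowest. These two keys are now the top two, so their highest scores differ by at least $\Delta$. Hence at most $R+1$ keys can ever win. In later blocks the scores are correlated, and this argument fails.

> **Observation 3.** The trained models of Ram et al. have $R>L$.

Their appendix reports the 95th percentile of the unmasked dispersion, which is at most the dispersion before masking, and the 5th percentile of the separation. The ratios are about 4800 for ListOps, 340 for Parity, 2800 for Even Pairs and 1600 for Missing Duplicates. The sequence lengths are at most 600 for ListOps and 40 for the others. One might hope to reduce $R$ to a constant by a better choice of weights. We now determine what that would cost.

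## 5 Theoretical Understanding

### 5.1 From Separation to Polynomial Degree

To verify that a set $S$ is the top $k$, one would normally compare it with all other keys. Under separation, it suffices to count keys above $R$ thresholds (proof in Appendix B.1).

> **Lemma 1 (selection identity).** Let $z\in\mathbb R^K$, with $K$ finite, have range at most $\delta$. Suppose the scores in a $k$-set $S^*\subseteq K$ exceed all the others by at least $\Delta$. For any $k$-set $S\subseteq K$ and integer $r\ge1$, put
> $$m=\min_{j\in S}z_j,\qquad Q_r=1-\frac{\sum_{j\in K\setminus S}\mathbb 1[z_j\ge m+r\Delta]}{\sum_{j\in S}\mathbb 1[z_j<m+r\Delta]} .$$
> Then
> $$\mathbb 1[S=S^*]=\prod_{r=1}^{R}Q_r .\tag{1}$$
> Moreover, for every $i\in K\setminus S$,
> $$\mathbb 1[S=S^*]=\mathbb 1[z_i\le m-\Delta]\prod_{r=1}^{R-1}Q_r .\tag{2}$$

The denominator of $Q_r$ is at least one and depends only on the scores in $S$. Each factor is therefore a sum of terms that involve $S$ and at most one other key. This leads to our main result (proof in Appendix B.2).

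> **Theorem 1.** Let $k,H,\tau\ge1$, $L>k$ and $\delta\ge\Delta>0$.
>
> (a) If a top-$k$ model is separated on $\mathcal G$, every state $x_i^{(t)}$ has order at most $n_t$ on $\mathcal G$.
>
> (b) There is a model separated on $\{0,1\}^L$ in which $x_L^{(\tau)}$ determines $v_1\vee\dots\vee v_L$ if and only if $L\le n$.

Table 1 compares this threshold with the two extremes. Its first row is the size of a fixed receptive field.

*Table 1: The longest sequence that one token can search.*

| Attention | Largest $L$ |
|---|---|
| Input-agnostic, $k$ keys per head | $(1+Hk)^\tau$ |
| Top-$k$, separated | $(1+H(k+R-1))^\tau$ |
| Top-$k$, ties allowed | unbounded |

Rearranging part (b) with $\delta=2\Gamma\Xi^2$ gives the following.

> **Corollary 1.** If a transformer with norm bounds $\Gamma,\Xi$ has separation $\Delta$ on all binary inputs and its last token determines their OR, then
> $$\frac{2\Gamma\Xi^2}{\Delta}\ \ge\ \frac{L^{1/\tau}-1}{H}-k+1 .$$

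Ram et al. bound the stability of attention with respect to its score matrix. The ratio of their top-$k$ bound to their full-attention bound is $2e^{\delta_h-\delta_s}(1+1/\Delta)$, where the two dispersions satisfy $\delta_h\ge0$ and $\delta_s\le2\Gamma\Xi^2$. For fixed $k,H,\tau,\Gamma,\Xi$, this ratio is $\Omega(L^{1/\tau})$ for every model that searches. On long sequences, their comparison then favors full attention.

The same restriction makes separated models easy to learn (proof in Appendix B.4).

> **Corollary 2.** Suppose binary labels are the sign of a linear function of the final representations, such as a last-token or mean-pooled readout. If the model is separated on the support of the data distribution, the labels are PAC learnable to error $\eta$ in time polynomial in $(LD)^n$ and $1/\eta$. Without separation, two top-1 blocks express every DNF formula with at most $L$ terms.

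DNF formulas with a superconstant number of terms are not learnable in polynomial time if local pseudorandom generators of every polynomial stretch exist (Daniely and Vardi, 2021). Under that assumption, separation cannot be dropped from the corollary.

### 5.2 Role of the Sink Ratio

Observation 1 shows that low degree permits a large receptive field under a promise. Without a promise it does not (proof in Appendix C.1).

> **Theorem 2.** Let a model be separated on all of $[D]^L$.
>
> (a) Every state $x_i^{(t)}$, including its masks, is computed exactly by a decision tree that reads at most $2n_t^3$ tokens.
>
> (b) Over all inputs, a query in block $t$ attends to at most $kD^{n_t}$ distinct keys.
>
> (c) If every query is compliant at every input, then over all inputs each key is attended to by at most $\beta kD^{n_t}$ distinct queries of each head in block $t$.

So the assumptions of Ram et al. place the input-dependent mask inside an input-agnostic one whose row and column sums are bounded independently of $L$.

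The bound in (b) is doubly exponential in the depth, and this is necessary. Take $R=1$ and $L$ large. Fixed masks let one token collect $n_{t-1}$ symbols in $t-1$ blocks. It can then use them as an address to select one of $D^{n_{t-1}}$ disjoint $k$-sets. Thus separated attention can follow pointers, although it cannot search.

In practice the assumptions are checked as percentiles over queries. Exceptional queries are a real difficulty, because the identity of Lemma 1 sums over all keys, so one exceptional key can spoil it for every query. The sink ratio lets us contain their effect (proof in Appendices C.2 and C.3).

> **Theorem 3.** There is an absolute constant $C$ such that the following holds. Let the tokens be independent, with arbitrary distributions on $[D]$. Suppose that in every block and head the expected fraction of non-compliant queries is at most $\varepsilon$. Then for every $\eta\in(0,1]$ there are decision trees $\mathcal T_1,\dots,\mathcal T_L$, each reading at most $20n^4/\eta$ tokens in expectation, with
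> $$\frac1L\sum_{i=1}^L\Pr\big[\mathcal T_i(X)\ne x_i^{(\tau)}\big]\ \le\ \eta+\beta^\tau(n/\eta)^{Cn}\,\varepsilon .$$
> If instead all queries are simultaneously separated with probability at least $1-\varepsilon$, the bound holds for each $i$, with no sink assumption and no factor $\beta^\tau$.

Neither $L$ nor $D$ enters these bounds. As an application, consider *duplicate detection*. The input is uniform on $[L]^L$, and each token must decide from its final state whether its symbol occurs elsewhere (proof in Appendix C.4).

> **Corollary 3.** (a) If $L\ge10^5n^4$, every model whose average error on duplicate detection is at most $1/4$ has
> $$\varepsilon\ge\tfrac1{20}\,\beta^{-\tau}(20n)^{-Cn}.$$
> (b) For every $L>k$, one block with one head solves duplicate detection exactly, with $n=2k+1$, $\beta=2$ and $\varepsilon\le1/k!$.

By (a), a fraction of the queries that does not vanish with $L$ must violate the assumptions. By (b), the scale $n^{-\Theta(n)}$ cannot be improved as a function of $n$.

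## 6 Conclusion

Semantic separation is a strong limit on what top-$k$ attention computes. Measured by degree or by the ability to search, a separated head equals a fixed head with $R-1$ more keys. A stability analysis that covers content-based retrieval in long sequences must therefore allow near-ties, a growing score range, growing sparsity or depth, or a promise on the data such as uniqueness of the target.

# Appendix

## A Discussion of Limitations

1. The bounds are informative when $n<L$. By Observation 3, they do not restrict the trained models of Ram et al., and they do not contradict those experiments. They restrict the regime in which $\delta/\Delta$ stays small as $L$ grows.
2. The matching constructions use widths that grow with $L$, and one extra block if the embeddings are additive. The impossibility results hold for all widths and embeddings.
3. Theorem 3 needs independent tokens, as Observation 1 suggests. We do not claim that the powers $n^3$ and $n^4$ are optimal.
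4. Corollary 2 uses linear programming and says nothing about gradient descent.

## B Separation to Polynomial Degree: Technical Details

### B.1 Proof of Lemma 1

If $S=S^*$, every score outside $S$ is at most $m-\Delta$, so all factors in (1) and (2) equal one.

Let $S\ne S^*$. Put $u=\min_{j\in S^*}z_j$ and $r=\lfloor(u-m)/\Delta\rfloor$. Since $S$ contains a key outside $S^*$, we have $\Delta\le u-m\le\delta$, and so $1\le r\le R$. The threshold $m+r\Delta$ lies in $(u-\Delta,u]$. The keys that reach it are therefore exactly those of $S^*$, and
$$Q_r=1-\frac{|S^*\setminus S|}{|S\setminus S^*|}=0 .$$
This proves (1). For (2), either the indicator vanishes or $z_i\le m-\Delta$. In the latter case $u-m\le u-z_i-\Delta\le\delta-\Delta$, so the vanishing factor has $r\le R-1$. ∎

### B.2 Proof of Theorem 1

We prove a local form of part (a), which is also needed for Theorem 3. Fix a set $\mathcal U$ of inputs. Call every pair $(0,i)$ *sound*. For $t\ge1$, call $(t,i)$ sound if $(t-1,i)$ is sound and, for every head $h$ and every $X\in\mathcal U$:

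- the query $(t,h,i)$ is separated at $X$;
- the pair $(t-1,j)$ is sound for every $j\in S_{t,h,i}(X)$.

**Lemma S1.** *If $(t,i)$ is sound, then $x_i^{(t)}$ has order at most $n_t$ on $\mathcal U$.*

*Proof.* The case $t=0$ is immediate. For $t\ge1$, write $x_j=x_j^{(t-1)}$ and
$$K_h=\{i\}\cup\bigcup_{X\in\mathcal U}S_{t,h,i}(X).$$
By induction, each $x_j$ with $j\in\bigcup_hK_h$ has order at most $n_{t-1}$ on $\mathcal U$. A function of $p$ such states is a linear combination of products of $p$ indicators of their values. It therefore has degree at most $p\,n_{t-1}$ on $\mathcal U$.

For any real $\varphi$, we have on $\mathcal U$
$$\varphi\big(x_i^{(t)}\big)=\sum_{S_1,\dots,S_H}\psi_{S_1,\dots,S_H}\big(x_i,(x_j)_{j\in S_1\cup\dots\cup S_H}\big)\prod_{h=1}^H\mathbb 1[S_{t,h,i}=S_h].\tag{3}$$
Here $S_h$ runs over the $k$-subsets of $K_h$, and $\psi$ is $\varphi$ composed with the update for those masks.

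At every $X\in\mathcal U$, the scores of head $h$ restricted to $K_h$ satisfy the hypotheses of Lemma 1 with $S^*=S_{t,h,i}(X)$. We expand each indicator in (3) in one of two ways.

- If $i\in S_h$, we use (1). Each resulting term depends on $x_i$, the other $k-1$ states in $S_h$, and at most $R$ more states.
- If $i\notin S_h$, we use (2). Each term depends on $x_i$, the $k$ states in $S_h$, and at most $R-1$ more states.

Thus (3) is a sum of functions of at most $1+H(k+R-1)$ states, all indexed by $\bigcup_hK_h$. Its degree on $\mathcal U$ is at most $n_t$. ∎

**Part (a).** With $\mathcal U=\mathcal G$, every pair is sound.

**Part (b).** The unique multilinear polynomial for OR is $1-\prod_j(1-v_j)$, which has degree $L$. So part (a) forces $L\le n$.

For the converse, suppose each token $j$ holds a bit $b_j$. We first show that one head can give token $i$ the OR of the bits at any distinct positions $j_1,\dots,j_c\ne i$, where $k\le c\le k+R-1$. In units of $\Delta$, assign the scores
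$$z_{j_1}=\dots=z_{j_{k-1}}=R,\qquad z_{j_k}=1,\qquad z_{j_{k+r}}=(r+1)\,b_{j_{k+r}}\quad(1\le r\le c-k),$$
and give every other key the score 0.

The nonzero scores among $j_k,\dots,j_c$ are distinct integers in $[1,R]$. Hence the query is separated, and its mask consists of $j_1,\dots,j_{k-1}$ and the best of $j_k,\dots,j_c$. If one of $b_{j_{k+1}},\dots,b_{j_c}$ is 1, the mask contains such a key. Otherwise the mask is $\{j_1,\dots,j_k\}$. In both cases the OR over the mask equals the OR over the whole list.

Start with $b_i=v_i$. In block $t$, distribute the positions
$$i-p\,n_{t-1}\pmod L,\qquad 1\le p\le H(k+R-1),$$
equally among the heads. Remove $i$ and repetitions from each list. Pad any list shorter than $k$ with further positions different from $i$, which is possible because $L>k$. Replace $b_i$ by its OR with all selected bits.

By induction, after block $t$ the bit $b_i$ is the OR of a set of inputs that includes the positions $i,i-1,\dots,i-n_t+1$ modulo $L$. If $L\le n$, every token ends with the OR of all inputs. ∎

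### B.3 Realization by Transformers

**Lemma S2.** *Every top-$k$ model is realized, with the same scores and masks, by a sufficiently wide transformer with bilinear scores, masked softmax, residual connections, parameter-free LayerNorm and bias-free ReLU MLPs, provided each pair $(i,v_i)$ may be embedded freely. With additive embeddings, one preliminary separated block suffices.*

*Proof.* Only finitely many states $s$ occur. Choose orthonormal vectors $e_s$ and $e_{s,h}$, each with coordinate sum zero. On their span, LayerNorm multiplies each nonzero vector by a positive scalar, which is the same number $c$ for all unit vectors. Represent the state $s$ by $ce_s$. A bilinear form then realizes any table of scores.

Let the value map of head $h$ send $e_s$ to $e_{s,h}$, and sum the heads. After attention, the residual connection and LayerNorm, token $i$ holds a positive multiple $y$ of
$$e_{x_i}+\sum_h\sum_{j\in S_{t,h,i}}a_{hj}\,e_{x_j,h},\qquad a_{hj}>0 .$$
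Let $\ell(y)=\sum_s\langle e_s,y\rangle$, which is positive. The displayed vector is $y/\ell(y)$. It determines $y$, and its nonzero coefficients determine the next state $s'$.

A ReLU network with one hidden layer and biases can interpolate any values at the finitely many points $y/\ell(y)$. Replacing each bias $b$ by $b\,\ell(y)$ gives a bias-free, positively homogeneous network. Such a network can therefore take any prescribed values at the vectors $y$. We prescribe $e_{s'}-y$. The residual connection and LayerNorm then output $ce_{s'}$.

For additive embeddings, use further orthonormal vectors of coordinate sum zero for the symbols and the positions. In a preliminary block, set the value maps to zero, and give score $\Delta$ to the $k$ cyclic successors of each position and 0 to the rest. The same interpolation, with $\ell$ now summing the position coefficients, produces the initial states. ∎

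### B.4 Proof of Corollary 2

The monomials
$$\prod_{j\in T}\mathbb 1[v_j=a_j],\qquad T\subseteq[L],\quad a_j\in[D]\setminus\{1\},\tag{4}$$
form a basis of the real functions on $[D]^L$. Those with $|T|\le n$ span the functions of degree at most $n$, and there are at most $(LD)^n$ of them.

By Theorem 1(a), the labels agree on the support of the distribution with a halfspace in these monomials. Linear programming finds a halfspace consistent with the sample. Halfspaces in $p$ dimensions have VC dimension at most $p+1$, so a sample of size polynomial in $p$ and $1/\eta$ suffices (Blumer et al., 1989).

For a DNF formula, assign at most one term to each token. In the first block, token $i$ scores a key 1 if it violates a literal of term $i$, and 0 otherwise. The selected key reveals whether the term is satisfied. In the second block, the last token scores satisfied terms 1 and all other tokens 0. The selected key reveals the value of the formula. ∎

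## C Role of the Sink Ratio: Technical Details

### C.1 Proof of Theorem 2

The next lemma is standard for bits. We give the argument of Midrijanis (2004) for arbitrary alphabets and ranges.

**Lemma S3.** *On the full grid $[D]^L$:*

*(i) a nonzero real function of degree at most $m$ is nonzero on at least a $D^{-m}$ fraction of the points;*

*(ii) a map $f$ of order at most $m$ has a decision tree of depth at most $2m^3$.*

*Proof.* Expand a nonzero function in the basis (4). Among the sets that occur with a nonzero coefficient, let $T$ be maximal under inclusion, so $|T|\le m$. Fixing the positions outside $T$ leaves the coefficients belonging to $T$ unchanged. Every such restriction is therefore nonzero, which gives (i). If the function is nonconstant, then $T\neq\emptyset$ and every such restriction is nonconstant.

For (ii), proceed in rounds. While the current restriction of $f$ is nonconstant, choose a value whose indicator is nonconstant, and read the set $T$ associated with that indicator.

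Suppose that on input $X$ this reads the disjoint sets $T_1,\dots,T_r$. For each $l$, fixing all positions outside $T_l$ as in $X$ leaves $f$ nonconstant. So some change of $X$ inside $T_l$ changes $f$. For $u\in\{0,1\}^r$, apply the changes with $u_l=1$ and record whether $f$ still equals $f(X)$. This is a Boolean function of degree at most $m$ that is sensitive to all $r$ variables at $u=0$. A Boolean function of degree $m$ has sensitivity at most $2m^2$ (Nisan and Szegedy, 1994). Hence $r\le2m^2$, and at most $2m^3$ positions are read. ∎

Part (a) of Theorem 2 follows from Theorem 1(a) and Lemma S3(ii).

For the other parts, let $X$ be uniform. The indicator of $j\in S_{t,h,i}$ has degree at most $n_t$. By Lemma S3(i), its expectation is either zero or at least $D^{-n_t}$. These expectations sum to $k$ over $j$, which gives (b). Under the hypothesis of (c), they sum to at most $\beta k$ over $i$, which gives (c). ∎

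### C.2 From Approximate Degree to Decision Trees

Fix a product distribution $\mu$, and note that $n\ge2$. We identify a finite-valued map with its one-hot encoding. For a vector function $g$, let $g=\sum_{T\subseteq[L]}g_T$ be its orthogonal Efron–Stein decomposition, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. Define
$$\operatorname{Inf}_A(g)=\sum_{T\cap A\ne\emptyset}\|g_T\|^2,\qquad \operatorname{Var}(g)=\operatorname{Inf}_{[L]}(g),$$
$$I(g)=\sum_j\operatorname{Inf}_{\{j\}}(g),\qquad w(g)=\sum_{|T|>n}\|g_T\|^2 .$$
For one-hot $f$, the quantity $\operatorname{Inf}_A(f)$ is the probability that resampling the positions in $A$ changes $f$.

We detect the tail $w(f)$ by an alternating sum, as in direct sum testing (Dinur and Golubev, 2019). Draw $X,Y\sim\mu$ and a uniform map $\pi:[L]\to[n+1]$, all independently. For $U\subseteq[n+1]$, let $X^U$ equal $Y$ on $\pi^{-1}(U)$ and $X$ elsewhere. Let $\mathcal U$ consist of these $2^{n+1}$ *hybrids*. Each has law $\mu$.

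**Lemma S4.** *If a finite-valued $f$ has order at most $n$ on $\mathcal U$ with probability at least $1-p$, then $w(f)\le(2e)^{n+1}p$.*

*Proof.* Let $\Lambda=\sum_U(-1)^{|U|}f(X^U)$. A function of at most $n$ positions ignores some group $\pi^{-1}(b)$, so its alternating sum vanishes. Hence $\Lambda=0$ with probability at least $1-p$, and $\mathbb E|\Lambda|^2\le4^{n+1}p$.

Now fix $\pi$. The component $f_T$ cancels from $\Lambda$ unless $\pi(T)=[n+1]$. The remaining terms $f_T(X^U)$ are mutually orthogonal, because they are Efron–Stein components on distinct subsets of the $2L$ independent variables. Therefore
$$\mathbb E|\Lambda|^2=2^{n+1}\sum_T\Pr\big[\pi(T)=[n+1]\big]\,\|f_T\|^2 .$$
For $|T|>n$, this probability is at least $(n+1)!/(n+1)^{n+1}\ge e^{-(n+1)}$. The two estimates give the claim. ∎

**Lemma S5.** *Let $f$ be one-hot, let $g$ have degree at most $n$, and put $q=2n^3$. For every partition $A_1,\dots,A_B$ of the positions into possibly empty groups, and every integer $M\ge2B$,*
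$$\operatorname{Var}(f)\le2q\Big(\max_b\operatorname{Inf}_{A_b}(f)+\frac B{\sqrt M}\Big)+\kappa\,\|f-g\|^2,$$
*where $\kappa=2(M^{2n}+2q+2)(2B+2)^{2n}$.*

*Proof.* Draw $M$ independent samples of each group. For $u\in[M]^B$, let $X_u$ use sample $u_b$ in group $b$, so that $X_u\sim\mu$. Put $F(u)=f(X_u)$ and $G(u)=g(X_u)$, and give the grid $[M]^B$ the uniform measure. The function $G$ has degree at most $n$.

*Rounding.* Let $u^U$ agree with $u$ on $U$ and equal 1 elsewhere. Define the linear operator
$$(JF)(u)=\sum_{T\subseteq[B],\,|T|\le n}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}F(u^U).$$
The inner sum depends only on the coordinates in $T$, and it vanishes for any function that ignores one of them. Summed over all $T\subseteq[B]$, the inner sums give $F(u)$. So $J$ fixes every function of degree at most $n$.

The function $P=JF$ has degree at most $n$, and its entries are integers that sum to one. Also $P-F=(J-\mathrm{Id})(F-G)$ is, at each point, a signed sum of at most $(2B+1)^n+1\le(2B+2)^n$ values of $F-G$. A nonzero integer vector has norm at least one. By the triangle inequality in $L^2$, the fraction $\zeta$ of grid points with $P\ne F$ satisfies
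$$\mathbb E\zeta\le(2B+2)^{2n}\|f-g\|^2 .\tag{5}$$

*An influential group.* Suppose $\zeta<M^{-2n}$. The function $|P|^2-1$ has degree at most $2n$ and vanishes wherever $P=F$. By Lemma S3(i), it vanishes everywhere. Thus $P$ is one-hot, and by Lemma S3(ii) it has a decision tree of depth at most $q$.

O'Donnell et al. (2005) show that a finite-valued function on a finite product space with a decision tree of depth $q$ satisfies $\operatorname{Var}\le q\max_b\operatorname{Inf}_{\{b\}}$. (This is their inequality for the discrete metric on the range.) Replacing $P$ by $F$ changes the variance and each influence by at most $2\zeta$. Hence
$$\operatorname{Var}(F)\le q\max_b\operatorname{Inf}_{\{b\}}(F)+(M^{2n}+2q+2)\,\zeta .\tag{6}$$
If $\zeta\ge M^{-2n}$, then (6) holds because $\operatorname{Var}(F)\le1$.

*Averaging.* Two uniform grid points differ in every coordinate with probability at least $1-B/M\ge1/2$, and then their inputs are independent. So $\mathbb E\operatorname{Var}(F)\ge\operatorname{Var}(f)/2$. Similarly,
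$$\mathbb E\operatorname{Inf}_{\{b\}}(F)=(1-1/M)\operatorname{Inf}_{A_b}(f).$$
Changing one of the $BM$ samples changes $\operatorname{Inf}_{\{b\}}(F)$ by at most $2/M$. By the bounded-differences form of the Efron–Stein inequality, its variance is at most $B/M$. The largest of the $B$ deviations therefore has expectation at most $B/\sqrt M$. Taking expectations in (6) and using (5) proves the lemma. ∎

We now read influential positions greedily, as in Aaronson and Ambainis (2014).

**Lemma S6.** *For every finite-valued $f$ and $\eta\in(0,1]$, some decision tree reads at most $20n^4/\eta$ tokens in expectation and differs from $f$ with probability at most $\eta+(n/\eta)^{O(n)}w(f)$. The implied constant is absolute.*

*Proof.* Put $g=\sum_{|T|\le n}f_T$, so that $I(g)\le n$. Set
$$\theta=\frac{\eta}{10q},\qquad B=\lceil n/\theta\rceil,\qquad M=\lceil(B/\theta)^2\rceil .$$
While the current restriction of $g$ has a position of influence greater than $\theta$, read that position. A read sets that influence to zero and preserves every other influence in expectation. So the expected number of reads is at most $n/\theta=20n^4/\eta$. The restrictions $f_\rho,g_\rho$ at the random leaf $\rho$ satisfy
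$$\mathbb E\,I(g_\rho)\le n,\qquad\mathbb E\|f_\rho-g_\rho\|^2=w(f).$$

At a leaf, all influences of $g_\rho$ are at most $\theta$. Assign the unread positions to $B$ groups, always choosing the group with the smallest sum of influences so far. Each group ends with a sum of at most $I(g_\rho)/B+\theta$. Therefore
$$\operatorname{Inf}_{A_b}(f_\rho)\le2I(g_\rho)/B+2\theta+2\|f_\rho-g_\rho\|^2 .$$
Applying Lemma S5 at each leaf and averaging gives
$$\mathbb E\operatorname{Var}(f_\rho)\le10q\theta+(4q+\kappa)\,w(f).$$
Here $10q\theta=\eta$, and $4q+\kappa\le(n/\eta)^{O(n)}$ because $B$ and $M$ are polynomial in $n/\eta$.

Label each leaf with its most likely value. If the values have probabilities $p_s$ at that leaf, the error there is $1-\max_sp_s\le1-\sum_sp_s^2=\operatorname{Var}(f_\rho)$. ∎

### C.3 Proof of Theorem 3

Let $\mathcal U$ be the random family of $N=2^{n+1}$ hybrids. We use the same family for all tokens. No pair $(0,i)$ is *tainted*. For $t\ge1$, call $(t,i)$ tainted if at least one of the following holds:

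1. some query $(t,h,i)$ is non-compliant at some hybrid;
2. the pair $(t-1,i)$ is tainted;
3. at some hybrid, a mask of token $i$ in block $t$ contains a key $j$ with $(t-1,j)$ tainted.

By induction, an untainted pair is sound for $\mathcal U$. Let $u_t$ count the tainted pairs in block $t$, and let $b_t$ count those that satisfy condition 1. Each hybrid has law $\mu$, so $\mathbb Eb_t\le NHL\varepsilon$.

Fix a key, a head and a hybrid. If any compliant query attends to that key, then at most $\beta k$ queries do. Consequently
$$u_t\le b_t+(1+NH\beta k)\,u_{t-1}.$$
Each of $\tau H$, $(1+Hk)^\tau$ and $2^\tau$ is at most $n$. Iterating therefore gives
$$\frac{\mathbb Eu_\tau}{L}\le\tau NH(1+NH\beta k)^{\tau-1}\varepsilon\le\tau H\,(N\beta)^\tau(1+Hk)^\tau\varepsilon\le\beta^\tau n^{n+3}\varepsilon .$$

By Lemma S1, the state $x_i^{(\tau)}$ has order at most $n$ on $\mathcal U$ unless $(\tau,i)$ is tainted. Lemma S4 now gives
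$$\frac1L\sum_iw\big(x_i^{(\tau)}\big)\le(2e)^{n+1}\beta^\tau n^{n+3}\varepsilon .$$
Applying Lemma S6 to each token proves the first claim.

Under the second hypothesis, the model is separated on $\mathcal U$ with probability at least $1-N\varepsilon$. Theorem 1(a) and Lemma S4 give $w(x_i^{(\tau)})\le(4e)^{n+1}\varepsilon$ for every $i$. Lemma S6 again finishes the proof. ∎

### C.4 Proof of Corollary 3

**Part (a).** Let $y_i(X)$ indicate that $v_i$ occurs elsewhere. Since $(1-1/L)^{L-1}\in[1/e,1/2]$, each value of $y_i$ has probability at least $1/e$.

Consider a decision tree that reads at most $Q$ tokens in expectation. Obtain $X'$ from $X$ by resampling the positions that were read, except $i$. Given $v_i$ and the leaf, the other entries of $X'$ are independent and uniform. So the tree's output differs from $y_i(X')$ with probability at least $1/e$.

We have $y_i(X)\ne y_i(X')$ only if a position $j\ne i$ that was read holds $v_i$ in $X$ or in $X'$. This has probability at most $2Q/L$. The tree therefore errs on $y_i(X)$ with probability at least $1/e-2Q/L$.

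Apply Theorem 3 with $\eta=1/20$, and compose each tree with the model's readout. Then $Q\le400n^4$, and
$$\frac1e-\frac{800n^4}{L}\le\frac14+\frac1{20}+\beta^\tau(20n)^{Cn}\varepsilon .$$
For $L\ge10^5n^4$, the last term must be at least $1/20$.

**Part (b).** Take $\Delta=1$ and $\delta=k+1$, so that $n=2k+1$. Call $j\ne i$ a *match* of $i$ if $v_j=v_i$. Query $i$ assigns the following scores:

- $k+1$ to its matches;
- $r$ to position $i+r$ modulo $L$, for $1\le r\le k$, unless that position is a match;
- 0 to all other keys.

The mask contains a match whenever one exists, so the task is solved exactly. At least $k$ scores are positive, so a mask contains only keys with positive scores. A key with at most $k$ matches is therefore attended to by at most $2k$ queries, namely its matches and its $k$ predecessors.

If $i$ has at most $k$ matches, then $z_{(k)}>0$ and $z_{(k+1)}<k+1$. Only the scores 0 and $k+1$ can repeat, so the query is separated. Each match of $i$ has as many matches as $i$ does. Hence query $i$ is compliant with $\beta=2$ whenever each of $i,i+1,\dots,i+k$ has at most $k$ matches.

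A position has more than $k$ matches with probability at most $\binom{L-1}{k+1}L^{-(k+1)}\le1/(k+1)!$. A union bound over these $k+1$ positions gives $\varepsilon\le1/k!$. ∎
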